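# Distributed Omniscient Observers over One-Bit Links: Existence and Order-Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper designs observers with which every agent of a heterogeneous linear multi-agent system estimates all states while broadcasting one bit per clock tick. The agents know the dynamic models and share a clock. Each accesses only its own bounded input and an absolute or relative output, and needs no prior knowledge of the global graph or the input bound. Without noise, the errors converge to zero if the directed graph is strongly connected, the overall system is detectable, and the tick spacing $h$ tends to zero. If the graph is not complete and every agent is actuated, these three conditions are also necessary. In that case, for regular and sufficiently fast clocks, the optimal asymptotic error is determined up to constants independent of the network. For $N$ identical agents on such an undirected graph with vertex connectivity $\kappa$, it is of order $(Nh/\kappa)^r$ for a variable of relative degree $r$. An application to Nash equilibrium seeking is included.

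## 1 Introduction

Cooperation in multi-agent systems (MAS) does not always call for rich signals. Fireflies coordinate through flashes, and average consensus can be reached with one bit per link and time step [1].

More demanding tasks, such as playing a game, may require each agent to know the states of all the others. Building on [2], Cao and Yin [3] proposed distributed omniscient observers for this purpose. Their observers converge on connected undirected graphs under persistent bounded inputs, but several restrictions remain. Relative outputs are admitted only for identical agents, and then require either the neighbors' inputs or a global graph eigenvalue. Moreover, every agent continuously transmits a real vector as long as the global state. This load and the effect of measurement noise are both raised in [3] as topics for further research.

Among related designs, [4] relaxes the local conditions on distributed unknown input observers over undirected graphs, and [5] treats nonlinear agents over directed switching graphs. Rate-limited distributed observers are studied in [6] for inputs generated by linear state feedback. For uncertain inputs and a single link, [7] bounds the bit rate needed for a given accuracy. To the best of our knowledge, the communication needed for omniscience under arbitrary bounded inputs has not been determined.

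This paper makes three contributions for agents that share a clock.

- Theorem 1 obtains the convergence of all three observer theorems of [3] from one-bit messages with vanishing tick spacing. It allows directed graphs and heterogeneous agents with relative outputs. It needs neither the neighbors' input signals nor graph eigenvalues, and noise causes no gain drift.
- Theorem 2 shows that its conditions are necessary for any one-bit scheme, if the graph is not complete and all agents are actuated.
- In the same setting, Theorem 3 gives matching upper and lower error bounds for regular, sufficiently fast clocks. On undirected graphs, the network enters these bounds only through the ratio of its size to its vertex connectivity.

Several tools are borrowed. Lemma 1 uses random linear network coding [8], Haeupler's projection analysis [9], and calibration runs as in [10]. The role of vertex connectivity in broadcasting is known from [11], where routing attains it up to logarithmic factors. The encoders combine delta modulation, high-gain scaling, and zooming [12]. The equation solver quantizes the residual-pushing iteration of [13]; a different finite-rate solver appears in [14]. The exponent $r$ reflects the classical entropy of smooth functions [15].

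### Notation

$\|\cdot\|$ is the maximum norm or its induced matrix norm. For a vector, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_2$ is the Euclidean norm. The operations $|\cdot|$ and $\operatorname{sgn}$ act entrywise, with $\operatorname{sgn}0=1$. The all-ones vector is $\mathbf 1$. Stacked and block-diagonal arrays are written with $\operatorname{col}$ and $\operatorname{diag}$.

## 2 Review and Problem Setup

### 2.1 Communication Graph

Let $\mathcal G$ be a directed graph without self-loops on $\mathcal N=\{1,\dots,N\}$, $N\ge2$. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. Put $l_{ii}=\sum_j a_{ij}$. The graph is *complete* if $a_{ij}>0$ for all $i\ne j$.

The *vertex connectivity* of a strongly connected graph is the largest $\kappa\le N-1$ such that deleting fewer than $\kappa$ nodes always leaves a strongly connected graph. Every node has at least $\kappa$ out-neighbors.

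### 2.2 Revisiting the Omniscient Observers

Consider the agents

$$
\dot x_i=A_ix_i+B_iu_i,\qquad
y_i=v_i+\begin{cases}C_ix_i,& i\in\mathcal R,\\ \sum_j a_{ij}(C_ix_i-C_jx_j),& i\notin\mathcal R,\end{cases}\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^p$, and $\mathcal R\subseteq\mathcal N$ is arbitrary. Shorter outputs are padded with zeros. In stacked form, $\dot x=Ax+Bu$ and $y=Cx+v$. The measurable input and the noise satisfy $\|u(t)\|\le\bar u$ and $\|v(t)\|\le\bar v$.

Agent $i$ produces an estimate $\hat x^i=\operatorname{col}(\hat x^i_k)_{k=1}^N$ of $x$. The observers are *omniscient* if, for $v=0$, every initial state and every bounded input give

$$
\lim_{t\to\infty}\|\hat x^i(t)-x(t)\|=0,\qquad\forall i\in\mathcal N.\tag{2}
$$

For connected undirected graphs and detectable pairs $(A_i,C_i)$, [3] proves (2) with bounded adaptive gains in three cases.

| Result in [3] | Agents | Absolute outputs | Further information |
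|---|---|---|---|
| Theorem 3 | heterogeneous | $\mathcal R=\mathcal N$ | none |
| Theorem 4 | identical | $\mathcal R\ne\emptyset$ | relative inputs |
| Theorem 5 | identical | $\mathcal R\ne\emptyset$ | a graph eigenvalue |

### 2.3 One-Bit Observers

A *clock* is a sequence of ticks $0=t_0<t_1<\cdots$ tending to infinity. Define

$$
h(t)=\sup\{t_{s+1}-t_s:\ t_{s+1}>t\},\qquad h_\infty=\lim_{t\to\infty}h(t).
$$

A clock is *regular* if its gaps are nonincreasing and $h(t+1)/h(t)\to1$. Periodic clocks and $t_s=\sqrt s$ are examples.

At each tick, each agent sends one bit, the same to all its out-neighbors. Links are error-free, and a receiver can tell its incoming links apart. In *one-bit observers*:

- the bit sent by agent $i$ at $t_s$ is a function of $(u_i,y_i)$ on $[0,t_s]$ and the bits it received before $t_s$;
- $\hat x^i(t)$ is a function of $(u_i,y_i)$ on $[0,t]$ and the bits it received up to $t$.

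In the lower bounds, these functions are arbitrary and may depend on the entire graph and on $\bar u$. In the proposed design, agent $i$ initially knows only the clock, the $N$ models, its index, its own weights, and whether $i\in\mathcal R$.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $(A,C)$ is detectable.

**Assumption 3.** $h_\infty=0$.

## 3 One-Bit Omniscient Observer Design

Let $\Delta=1/(1+\|A\|)$. For an integer $m\ge0$ and $t\ge m\Delta$,

$$
x_k(t)=e^{A_k(t-m\Delta)}x_k(m\Delta)+g_{k,m}(t),\qquad
g_{k,m}(t)=\int_{m\Delta}^te^{A_k(t-s)}B_ku_k(s)\,ds.\tag{3}
$$

The two terms are handled separately. The forced response is known to agent $k$ and must be delivered quickly. The sampled state must be recovered jointly, but a whole period is available to do so.

### 3.1 Exchange of Bits

An *exchange routine* of length $T$ is a deterministic protocol in which every agent starts with one bit and, after $T$ ticks, knows all $N$ bits. Let $T^*$ be the least possible length on $\mathcal G$. If Assumption 1 fails, then $T^*=\infty$.

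**Lemma 1.** Under Assumption 1, agents without prior knowledge of the graph can obtain an exchange routine in each of the following ways.

(a) Flooding gives $T=N(N-1)$ with no setup.

(b) A finite deterministic setup gives $T=T^*$.

(c) A randomized setup ends almost surely, returns a correct routine, and gives $T\le14N/\kappa$ with probability at least $1-2^{-N}$.

In particular, $T^*\le14N/\kappa$. If $\mathcal G$ is not complete, then $T^*\ge2$. If it is also undirected, then $T^*\ge N/(2\kappa)$.

The proof is given in Section 7.1. Option (b) learns the edge set and uses exhaustive search. Option (c) does not reconstruct the graph, and its cost is polynomial in $N$ and $T$.

Fix one of these routines, and use it once to tell all agents whether $\mathcal R$ is empty. With $\bar n=\max_kn_k$, set

$$
K=3\bar n+2p+1,\qquad J_m=\Big\lfloor\frac{\Delta}{2KTh(m\Delta)}\Big\rfloor,\qquad\delta_m=\frac{\Delta}{J_m}.
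$$

The sequence $J_m$ is nondecreasing, and for $J_m\ge1$,

$$
2KTh(m\Delta)\le\delta_m\le4KTh(m\Delta).\tag{4}
$$

*Cycle* $m$ occupies $[m\Delta,(m+2)\Delta)$ and uses the ticks $t_s$ with $s\equiv m\pmod 2$, so different cycles use different ticks. It is divided into $2J_m$ *frames* $[\tau_\ell,\tau_{\ell+1})$, where $\tau_\ell=m\Delta+\ell\delta_m$.

By (4), a frame contains at least $KT$ ticks of each parity. Each agent can therefore *publish* $K$ bits per frame: they are computed at $\tau_\ell$ and known to everyone before $\tau_{\ell+1}$.

The first cycle to be run is the least $m_0\ge1$ such that the setup ends before $m_0\Delta$, $J_{m_0}\ge2$, and $M_k\delta_{m_0}\le1$ for all the constants $M_k$ defined next.

### 3.2 Design for the Forced Responses

If $B_k=0$, put $\hat g_{k,m}=0$ and omit this step. Otherwise, choose a basis of $\operatorname{Im}B_k$ and extend it successively to bases of

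$$
\operatorname{Im}[B_k\ \ A_kB_k\ \cdots\ A_k^{j-1}B_k],\qquad j=2,\dots,n_k.
$$

Let $V_k$ have these basis vectors as columns. Let $\lambda_a$ be the stage $j\ge1$ at which column $a$ was added. Define $\bar A_k,\bar B_k$ by $A_kV_k=V_k\bar A_k$ and $B_k=V_k\bar B_k$. In cycle $m$, set

$$
M_k=4\max\{\|\bar A_k\|,\|\bar B_k\|\},\quad D=\operatorname{diag}\big((M_k\delta_m)^{\lambda_a}\big),\quad F=D^{-1}\bar A_kD,\quad G=D^{-1}\bar B_k.
$$

Agent $k$ integrates $\dot\xi=F\xi+Gu_k$ from $\xi(\tau_0)=0$, so that $g_{k,m}=V_kD\xi$. Every agent runs the following copy from $\hat\xi(\tau_0)=0$:

$$
\dot{\hat\xi}=F\hat\xi\ \text{ on }[\tau_\ell,\tau_{\ell+1}),\qquad
\hat\xi(\tau_{\ell+1})=e^{F\delta_m}\Big[\hat\xi(\tau_\ell)+\frac{\gamma_{k,m}}2\operatorname{sgn}\epsilon_\ell\Big],\tag{5}
$$

where $\epsilon_\ell=\xi(\tau_\ell)-\hat\xi(\tau_\ell)$. It then forms $\hat g_{k,m}=V_kD\hat\xi$.

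In frame $\ell$, agent $k$ publishes $\operatorname{sgn}\epsilon_\ell$ and a flag indicating an *overflow*, meaning $\|\epsilon_\ell\|>\gamma_{k,m}$. This takes at most $\bar n+1$ bits. The adaptive gain equals a common constant $\gamma_0>0$ in the first two cycles, and afterwards

$$
\gamma_{k,m+2}=\begin{cases}2\gamma_{k,m},&\text{if agent }k\text{ had an overflow in cycle }m,\\ \gamma_{k,m},&\text{otherwise.}\end{cases}\tag{6}
$$

**Lemma 2.** The gains satisfy $\gamma_{k,m}\le\max\{\gamma_0,2\bar u\}$. Let $r\ge1$, and let $c$ satisfy $c^\top A_k^jB_k=0$ for $0\le j\le r-2$. Then, throughout every sufficiently late cycle,

$$
|c^\top(g_{k,m}-\hat g_{k,m})|\le3\max\{\gamma_0,\bar u\}\,\|V_k^\top c\|_1\,(M_k\delta_m)^r.\tag{7}
$$

The proof is given in Section 7.2. For $r=1$, the bound applies to every $c$.

### 3.3 Design for the Sampled States

Define

$$
(\mathcal R^\circ,\ C^\circ x)=\begin{cases}\big(\mathcal R,\ \operatorname{col}(C_kx_k)\big),&\mathcal R\ne\emptyset,\\ \big(\{1\},\ \operatorname{col}(C_kx_k-C_1x_1)\big),&\mathcal R=\emptyset.\end{cases}
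$$

For $i\notin\mathcal R^\circ$, put $P_{ij}=a_{ij}/l_{ii}$ and $\bar y_i=y_i/l_{ii}$. The other rows of $P$ are zero. Put $\bar y_i=y_i$ for $i\in\mathcal R$, and $\bar y_1=0$ if $\mathcal R=\emptyset$. Then

$$
\bar y=HC^\circ x+\tilde v,\qquad H=(I-P)\otimes I_p,\tag{8}
$$

where $\tilde v$ is the correspondingly scaled noise.

Under Assumption 1, a chain of positive entries of the substochastic matrix $P$ leads from each node to a zero row. Hence $\|P^N\|<1$ and $(I-P)^{-1}=\sum_{j\ge0}P^j$. It follows from (8) that $\ker C\subseteq\ker C^\circ$, and (1) gives the reverse inclusion. Thus Assumption 2 is equivalent to detectability of $(A,C^\circ)$.

Let $\Phi=e^{A\Delta}$. Since $\|A\Delta\|<1$, the matrix $A\Delta$ is the principal logarithm of $\Phi$, so $A$ and $\Phi$ have the same eigenvectors. By the Hautus test, $(\Phi,C^\circ)$ is detectable in discrete time. Choose $L$ and $\theta<1$ such that the spectral radius of $\Phi-LC^\circ$ is less than $\theta$. This choice does not involve the graph.

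In the first half of cycle $m$, all agents compute an estimate $z_m$ of $x(m\Delta)$, starting from $z_{m_0-1}=0$. Let

$$
b=\bar y((m-1)\Delta)-HC^\circ z_{m-1},\qquad w=H^{-1}b,\qquad f=\operatorname{col}\big(g_{k,m-1}(m\Delta)\big).
$$

The vector $\omega=\operatorname{col}(w,f)$ solves

$$
(I-\Pi)\omega=\beta_m,\qquad\Pi=\operatorname{diag}(P\otimes I_p,0),\qquad\beta_m=\operatorname{col}(b,f).
$$

Agent $i$ knows its own $p+n_i$ rows of this equation.

The agents keep a common range $\Sigma_m$. In frame $0$, each publishes whether its entries of $\beta_m$ are all smaller than $\Sigma_m$ in absolute value. The cycle is *accepted* if $\|\beta_m\|<\Sigma_m$. In a rejected cycle, set $\hat\omega=0$. In an accepted cycle, start from $\hat\omega=0$ and $\sigma=\Sigma_m/2$, and perform the following step in each of the frames $1,\dots,J_m-1$:

$$
\begin{aligned}
&\eta=\beta_m-(I-\Pi)\hat\omega,\qquad q_a=\begin{cases}\operatorname{sgn}\eta_a,&|\eta_a|\ge\sigma,\\0,&|\eta_a|<\sigma,\end{cases}\\
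&\hat\omega\leftarrow\hat\omega+\sigma q,\qquad \sigma\leftarrow\sigma/2\ \text{ if }q=0.
\end{aligned}\tag{9}
$$

Each agent computes and publishes its own entries of $q$. This takes at most $2(\bar n+p)$ bits, so the total per frame is at most $K$. With the final value $\hat\omega=\operatorname{col}(\hat w,\hat f)$ and $\Sigma_{m_0}=J_{m_0}$, update

$$
z_m=\Phi z_{m-1}+\hat f+L\hat w,\qquad
\Sigma_{m+1}=\begin{cases}\max\{J_{m+1},\theta\Sigma_m\},&\text{if accepted},\\J_{m+1}\Sigma_m,&\text{if rejected}.\end{cases}\tag{10}
$$

Choose a norm $\|\cdot\|_*$ in which $\Phi-LC^\circ$ has induced norm at most $\rho\in(0,\theta)$. Write $e_m=x(m\Delta)-z_m$ and $E_m=\|e_m\|_*$.

**Lemma 3.** Let Assumptions 1 and 2 hold. There are constants $\chi,Q$, depending only on the models, the graph and the design, and a number $J^*$, depending also on $\bar u,\bar v$, with the following property. If $J_m\ge J^*$ eventually, then for every initial state and all sufficiently large $m$,

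$$
E_m\le\rho E_{m-1}+\chi\bar v+\chi J_m2^{-J_m/Q}.\tag{11}
$$

The proof is given in Section 7.3.

### 3.4 The Complete Observer

All agents output the same estimate. It is zero before $(m_0+1)\Delta$, and afterwards

$$
\hat x^i(t)=e^{A(t-m\Delta)}z_m+\operatorname{col}\big(\hat g_{k,m}(t)\big),\qquad t\in[(m+1)\Delta,(m+2)\Delta).\tag{12}
$$

Statements about this observer hold almost surely when Lemma 1(c) is used.

**Theorem 1.** Consider MAS (1) under Assumptions 1–3. The one-bit observers (5), (6), (9), (10), (12) satisfy

$$
\limsup_{t\to\infty}\|\hat x^i(t)-x(t)\|\le\chi'\bar v,\qquad\forall i\in\mathcal N,
$$

where $\chi'$ is independent of the initial state, the input and the noise. In particular, they are omniscient. The gains $\gamma_{k,m}$ never exceed $\max\{\gamma_0,2\bar u\}$, with or without noise. If $v=0$ and $h(t)$ decays exponentially, so does the error.

The proof is given in Section 7.4.

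For $\mathcal R\ne\emptyset$, Assumption 2 says that each $(A_i,C_i)$ is detectable. Theorem 1 therefore covers all three cases of Section 2.2. It can also apply with no absolute output at all, for example to the scalar agents $A_k=k$, $B_k=C_k=1$.

No agent reads another agent's input signal. The bits do carry information about integrated inputs, as do any messages that reveal the states.

### 3.5 Further Extension

**Corollary 1.** With the flooding routine, Theorem 1 remains true when the graph switches arbitrarily within a finite set of weighted, strongly connected graphs.

Indeed, flooding still reaches a new node at every tick until it is complete. Cycle $m$ uses the weights at time $(m-1)\Delta$, and $C^\circ,L,\theta$ do not depend on the graph. The proofs thus apply with the largest $\chi$ and $Q$ over the finite set.

**Remark 1.** On continuous-time links, as in [3], drift-free timers need not be aligned in advance. Agent 1 sends a binary pulse of width $1/2$ at its time $0$. Any other agent whose first received pulse has width $1/(j+2)$ labels the start of that pulse as time $j$. It then sends a pulse of width $1/(j+3)$ at time $j+1$. On a fixed strongly connected graph, all timers agree by time $N$.

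## 4 Necessity and Optimal Accuracy

In this section the graph is fixed and $v=0$. Complete graphs are excluded because every agent might then sense every other agent directly.

**Theorem 2.** Suppose that $\mathcal G$ is not complete and $B_k\ne0$ for all $k$. Omniscient one-bit observers exist if and only if Assumptions 1–3 hold.

To measure accuracy, choose for each agent a variable $c_k^\top x_k$ with finite relative degree

$$
r_k=\min\{j\ge1:\ c_k^\top A_k^{j-1}B_k\ne0\}.
$$

Define the following positive constants, which involve neither $N$ nor the graph:

$$
\nu_k=\|(A_k^{r_k-1}B_k)^\top c_k\|_1,\qquad
\underline\alpha_k=\frac{\nu_k}{2\cdot4^{r_k}\,r_k!},\qquad
\overline\alpha_k=4\|V_k^\top c_k\|_1(4KM_k)^{r_k}.
$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\mathcal G$ be not complete, and let $\bar u\ge\gamma_0$. Fix vectors $c_k$ as above and an exchange routine of length $T$. There is a threshold $h^*>0$, which may depend on all these data, such that the following holds for every regular clock with $h_\infty<h^*$.

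(a) For every initial state, every input bounded by $\bar u$, and all $i,k$, the observers of Section 3 satisfy

$$
\limsup_{t\to\infty}\frac{|c_k^\top(\hat x^i_k(t)-x_k(t))|}{(T\,h(t))^{r_k}}\le\overline\alpha_k\bar u.
$$

(b) For any one-bit observers and any initial state, there are an input bounded by $\bar u$ and agents $i,k$ such that

$$
\limsup_{t\to\infty}\frac{|c_k^\top(\hat x^i_k(t)-x_k(t))|}{(T^*h(t))^{r_k}}\ge\underline\alpha_k\bar u.
$$

Theorems 2 and 3 are proved in Sections 7.6 and 7.7. With Lemma 1(b) one has $T=T^*$, so the bounds match on every graph covered by Theorem 3. The bounds on $T^*$ in Lemma 1 give an explicit law.

**Corollary 2.** In Theorem 3, suppose that the graph is undirected, the agents are identical, and $c_k=c$ has relative degree $r$. Take $T=T^*$ and the same basis $V_k$ for all agents, and drop the index $k$ from the constants. Then

$$
2^{-r}\underline\alpha\ \le\ \inf\ \sup\ \limsup_{t\to\infty}\ \max_{i,k}\frac{|c^\top(\hat x^i_k(t)-x_k(t))|}{\bar u\,(Nh(t)/\kappa)^r}\ \le\ 14^r\,\overline\alpha.
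$$

The infimum is over all one-bit observers, and the supremum is over initial states and inputs bounded by $\bar u$.

Some comments on these results follow.

- With a periodic clock and a sufficiently small target error $\varepsilon$, the necessary and sufficient bit rate per agent in Corollary 2 is of order $(N/\kappa)(\bar u/\varepsilon)^{1/r}$. It stays bounded in $N$ exactly when $N/\kappa$ does.
- A star, a path and a ring have the same optimal error order, although their diameters and algebraic connectivities can differ widely.
- The design does not depend on $c$. For double integrators, one observer attains the optimal velocity error $Nh/\kappa$ and the optimal position error $(Nh/\kappa)^2$, up to constants.
- Relative measurements do not change the constants in the bounds. They affect the transient, the noise gain and $h^*$. The threshold $h^*$ imposes no restriction when $h_\infty=0$.

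## 5 Application: Nash Equilibrium Seeking over One-Bit Links

Let player $i$ have action $x_i\in\mathbb R^p$, with $A_i=0$ and $B_i=C_i=I$ in (1). Its cost $\varphi_i(x)$ is continuously differentiable and convex in $x_i$. Suppose that the game mapping $\Gamma=\operatorname{col}(\nabla_{x_i}\varphi_i)$ is uniformly continuous and strongly monotone:

$$
(x-x')^\top(\Gamma(x)-\Gamma(x'))\ge\mu\|x-x'\|_2^2,\qquad\mu>0.
$$

A continuous, strongly monotone mapping of Euclidean space has a unique zero $x^*$ [16, Theorem 2.3.3]. By convexity, $x^*$ is the unique Nash equilibrium.

Since all players hold the same estimate $\hat x$, they can apply a common normalization:

$$
u_i=-\frac{\nabla_{x_i}\varphi_i(\hat x)}{1+\|\hat x\|_2}.\tag{13}
$$

**Theorem 4.** For this game, let Assumptions 1 and 3 hold, $\mathcal R\ne\emptyset$, and $v=0$. Then (13), with the observers of Theorem 1, gives $x(t)\to x^*$ from every initial state.

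The proof is given in Section 7.8. Uniform continuity is implied by the growth condition in [3, Theorem 6].

## 6 Conclusion

One bit per tick suffices for omniscience in a detectable linear MAS with bounded inputs on a strongly connected graph, provided that the tick spacing vanishes. For actuated agents on graphs that are not complete, these conditions are exact. For regular, sufficiently fast clocks, the optimal error is then governed by the time needed to exchange one bit per agent.

Unlike the observers of [3], the design is hybrid and relies on a common clock and error-free bits. Each agent still stores an estimate of the whole state. Sharp constants, a graph-independent threshold $h^*$, and tolerance of clock drift are left open.

## 7 Appendix

### 7.1 Proof of Lemma 1

*(a)* Reserve $N-1$ ticks for each source. During them, the source repeats its bit, and any other agent sends $1$ if and only if it has already received a $1$ in these ticks. If the bit is $1$, strong connectivity informs a new agent at every tick until all are informed. If it is $0$, nobody receives a $1$.

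*(b)* In the $j$th of $N$ initial ticks, only agent $j$ sends $1$. This labels all incoming links. The agents publish the edge set using (a). There are finitely many protocols of each length, so all agents can compute the lexicographically first shortest routine.

*(c)* At the first tick, each agent sends its own bit. At each later tick, it sends the sum modulo 2 of a uniformly random subset of its own bit and all bits received so far. The subsets are drawn independently, once, and reused in every run.

Each message is a fixed linear form in the $N$ initial bits. Running the protocol on the $N$ unit vectors shows every agent the coefficient vectors of the messages it receives. Let $W_i\subseteq\mathbb F_2^N$ be the span of these vectors and the $i$th unit vector. Agent $i$ can decode when $W_i=\mathbb F_2^N$. The setup tests $T=1,2,\dots$ in this way, publishes the outcomes using (a), and stops when all agents can decode.

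Fix $\phi\in\mathbb F_2^N\setminus\{0\}$. Following [9], call agent $i$ *informed* if $W_i$ is not orthogonal to $\phi$. Some agent is informed initially, so at least $\kappa+1$ are informed after the first tick. At later ticks, conditionally on the past, the transmitted vectors are independent and uniform on the spaces $W_i$. Each informed agent therefore *succeeds*, meaning that it sends a vector not orthogonal to $\phi$, with probability $1/2$. A success informs all its out-neighbors.

Let $\mathcal S$ be the informed set at the start of such a tick. Examine senders one at a time. Let $\mathcal Z$ be the set already examined, and let $\mathcal Y$ contain one newly informed agent for each success.

Suppose that fewer than $\kappa/2$ senders have been examined and $\mathcal S\cup\mathcal Y\ne\mathcal N$. Then $|\mathcal Z\cup\mathcal Y|<\kappa$, so deleting these nodes leaves a strongly connected graph. Since $\mathcal S\setminus\mathcal Z\neq\emptyset$, some edge goes from $\mathcal S\setminus\mathcal Z$ to a node outside $\mathcal S\cup\mathcal Y$. Examine its tail, and add its head to $\mathcal Y$ in case of success.

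Thus, if an agent is still uninformed after $1+s$ ticks, then $s\lceil\kappa/2\rceil$ fair trials have produced fewer than $N$ successes. Let $X$ count the successes in that many independent fair trials. Markov's inequality gives

$$
\Pr(X<N)\le5^N\,\mathbb E\,5^{-X}\le5^N(3/5)^{s\kappa/2}.
$$

This tends to zero with $s$, so the setup ends almost surely. For $s=\lceil12N/\kappa\rceil$, it is less than $4^{-N}$, because $5(3/5)^6<1/4$. A union bound over $\phi$, together with $1+s\le14N/\kappa$, proves (c).

*Lower bounds.* If $a_{ik}=0$ for some $i\ne k$, then the first tick tells agent $i$ nothing about agent $k$. Hence $T^*\ge2$.

If the graph is also undirected, some set $\mathcal Z$ of $\kappa$ nodes separates the remaining nodes into nonempty sets $\mathcal S,\mathcal D$ with $|\mathcal S|\ge|\mathcal D|$. Fix the initial bits in $\mathcal D$. Everything received in $\mathcal D$ is then determined by the $\kappa T^*$ bits sent from $\mathcal Z$. These must determine $|\mathcal S|+\kappa\ge N/2$ initial bits, so $\kappa T^*\ge N/2$. ∎

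### 7.2 Proof of Lemma 2

By the choice of basis, $(\bar A_k)_{ab}=0$ when $\lambda_a>\lambda_b+1$, and row $a$ of $\bar B_k$ vanishes when $\lambda_a>1$. Since $M_k\delta_m\le1$,

$$
\|F\|\le\frac{\|\bar A_k\|}{M_k\delta_m}\le\frac1{4\delta_m},\qquad\|G\|=\frac{\|\bar B_k\|}{M_k\delta_m}\le\frac1{4\delta_m}.
$$

Within a frame, the transition matrix therefore has norm at most $e^{1/4}<1.3$, and the input contributes at most $(e^{1/4}-1)\bar u\le0.3\bar u$.

Write $\gamma=\gamma_{k,m}$. If $\|\epsilon_\ell\|\le\gamma$, then $\|\epsilon_\ell-\frac\gamma2\operatorname{sgn}\epsilon_\ell\|\le\gamma/2$. Hence (5) gives

$$
\|\epsilon_{\ell+1}\|\le0.65\gamma+0.3\bar u,\qquad\|\xi-\hat\xi\|\le1.3\gamma+0.3\bar u\ \text{ on }[\tau_\ell,\tau_{\ell+1}).
$$

As $\epsilon_0=0$, the first inequality excludes overflows whenever $\gamma\ge\bar u$. Rule (6) thus doubles a gain only while it is below $\bar u$. This proves the gain bound and shows that only finitely many cycles contain an overflow.

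In all later cycles, the second inequality gives $\|\xi-\hat\xi\|\le3\max\{\gamma_0,\bar u\}$. The vector $c$ is orthogonal to the columns of $V_k$ with $\lambda_a<r$, so $\|DV_k^\top c\|_1\le\|V_k^\top c\|_1(M_k\delta_m)^r$. This yields (7). ∎

### 7.3 Proof of Lemma 3

*Accuracy of (9).* The matrices $\Pi$ and $(I-\Pi)^{-1}$ are nonnegative. Put

$$
\pi^\top=\mathbf1^\top(I-\Pi)^{-1},\qquad Q=\lceil2\pi^\top\mathbf1\rceil,\qquad U=\pi^\top|\eta|.
$$

A step replaces $\eta$ by $\eta-\sigma q+\sigma\Pi q$, and $|\eta-\sigma q|=|\eta|-\sigma|q|$. It therefore decreases $U$ by at least $\sigma\pi^\top(I-\Pi)|q|=\sigma\|q\|_1$.

At the start of an accepted cycle, and after each halving of $\sigma$, one has $\|\eta\|<2\sigma$. Hence $U<Q\sigma$ at all times. At most $Q-1$ steps with $q\ne0$ can then occur at one value of $\sigma$. In $J_m-1$ steps there are at least $\lfloor(J_m-1)/Q\rfloor\ge J_m/Q-1$ halvings. At the end,

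$$
\|\omega-\hat\omega\|\le\|(I-\Pi)^{-1}\eta\|_1\le U\le Q\Sigma_m2^{-J_m/Q}.
$$

*Error recursion.* By (3), (8) and (10),

$$
e_m=(\Phi-LC^\circ)e_{m-1}+(f-\hat f)+L(w-\hat w)-LH^{-1}\tilde v((m-1)\Delta).
$$

In a rejected cycle this reduces to $e_m=\Phi e_{m-1}+f$. Since $\|f\|$ is at most a constant times $\bar u$, there is $\chi$ such that

$$
\begin{aligned}
\|\beta_m\|&\le\chi(E_{m-1}+\bar u+\bar v)&&\text{in every cycle},\\
E_m&\le\chi(E_{m-1}+\bar u)&&\text{in a rejected cycle},\\
E_m&\le\rho E_{m-1}+\chi\bar v+\chi\Sigma_m2^{-J_m/Q}&&\text{in an accepted cycle}.
\end{aligned}\tag{14}
$$

*Eventual acceptance.* Let $\zeta_m=E_{m-1}/\Sigma_m$, and note that $\Sigma_m\ge J_m$. If $J_m\ge J^*\ge\chi\theta/\rho$, then (10) and (14) give, for both kinds of cycle,

$$
\zeta_{m+1}\le\frac\rho\theta\zeta_m+\varepsilon^*,\qquad\varepsilon^*=\frac{\chi(\bar u+\bar v)}{J^*}+\frac\chi\theta2^{-J^*/Q}.
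$$

Consequently,

$$
\limsup_{m\to\infty}\frac{\|\beta_m\|}{\Sigma_m}\le\chi\Big(\frac{\varepsilon^*}{1-\rho/\theta}+\frac{\bar u+\bar v}{J^*}\Big).
$$

Choose $J^*$ so that the right side is less than $1$. All late cycles are then accepted, so $\Sigma_{m+1}=\max\{J_{m+1},\theta\Sigma_m\}$. Because $\theta<1$ and $J_m$ is nondecreasing, $\Sigma_m=J_m$ eventually. The last line of (14) becomes (11). ∎

### 7.4 Proof of Theorem 1

For $t\in[(m+1)\Delta,(m+2)\Delta)$, equations (3) and (12) give

$$
x(t)-\hat x^i(t)=e^{A(t-m\Delta)}e_m+\operatorname{col}\big(g_{k,m}(t)-\hat g_{k,m}(t)\big),\tag{15}
$$

where $\|e^{A(t-m\Delta)}\|\le e^2$.

Assumption 3 implies $J_m\to\infty$, so $m_0$ exists and Lemma 3 applies. By (11), $\limsup E_m\le\chi\bar v/(1-\rho)$. By Lemma 2 with $r=1$, the second term of (15) is $O(\delta_m)$ and tends to zero. This proves the error bound. The gain bound is part of Lemma 2.

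If $h$ decays exponentially, so do $\delta_m$ and $J_m2^{-J_m/Q}=O(1/J_m)$. For $v=0$, (11) and (15) then give exponential convergence. ∎

### 7.5 From Observers to Exchange Routines

Fix vectors $c_k$ of finite relative degree, and define

$$
d_k=\operatorname{sgn}\big((A_k^{r_k-1}B_k)^\top c_k\big),\qquad\psi_k(\tau)=\bar u\int_0^\tau c_k^\top e^{A_ks}B_kd_k\,ds.
$$

The leading Taylor term of $\psi_k$ is $\bar u\nu_k\tau^{r_k}/r_k!$. Hence there is $\bar\tau>0$ such that

$$
\psi_k(\tau)\ge\frac{\bar u\nu_k\tau^{r_k}}{2\,r_k!}\qquad\text{for all }k\text{ and }0<\tau\le\bar\tau.\tag{16}
$$

**Lemma 4.** Let $v=0$ and $\bar u>0$. Fix any one-bit observers, an initial state, and an input on $[0,t']$. Suppose that $0<\tau\le\bar\tau$ and that $(t',t'+\tau]$ contains at most $T^*-2$ ticks. Then the input can be continued on this window, with $\|u\|\le\bar u$, so that for some $i,k$,

$$
|c_k^\top(\hat x^i_k-x_k)(t'+\tau)|\ge\psi_k(\tau).
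$$

*Proof.* For $\varsigma\in\{-1,1\}^N$, continue with $u_k=\varsigma_k\bar ud_k$. Then

$$
c_k^\top x_k(t'+\tau)=c_k^\top e^{A_k\tau}x_k(t')+\varsigma_k\psi_k(\tau).
$$

Suppose that the conclusion fails for all these continuations. Then, for all $\varsigma$, $i$ and $k$,

$$
\varsigma_k=\operatorname{sgn}\big(c_k^\top\hat x^i_k(t'+\tau)-c_k^\top e^{A_k\tau}x_k(t')\big).\tag{17}
$$

This yields an exchange routine for the bits $\varsigma_k$. The history up to $t'$ is independent of $\varsigma$ and is built into the routine. At the first tick, each agent sends its own bit. By (1), the signals $u_i,y_i$ on the window depend only on the bits of agent $i$ and its in-neighbors, so agent $i$ can now compute them.

The agents next simulate the observers over the window, using at most $T^*-2$ ticks, and decode by (17). The routine has finite length less than $T^*$, a contradiction. ∎

Lemma 4 can be applied successively on disjoint windows tending to infinity, with zero input between them. By causality, this defines one input bounded by $\bar u$ for which the conclusion holds on every window. Some pair $(i,k)$ occurs infinitely often.

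### 7.6 Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, choose $c_k$ with $c_k^\top B_k\ne0$.

If Assumption 1 fails, then $T^*=\infty$ and Lemma 4 applies to every window of length $\bar\tau$. If Assumption 3 fails, infinitely many gaps exceed some fixed $\tau\in(0,\bar\tau]$. The corresponding windows $(t_s,t_s+\tau]$ contain no tick, and Lemma 4 applies because $T^*\ge2$. In both cases, (16) gives a bounded input for which (2) fails.

If Assumption 2 fails, there is $x_0$ with $Ce^{At}x_0\equiv0$ and $e^{At}x_0\not\to0$. With $u=0$, the initial states $0$ and $x_0$ produce the same estimates. So (2) fails for at least one of them. ∎

### 7.7 Proof of Theorem 3

*(a)* Take $J^*\ge\max\{2,\Delta\max_kM_k\}$ at least as large as in Lemma 3. If $h_\infty<\Delta/(2KTJ^*)$, then $J_m\ge J^*$ eventually.

Moreover, $J_m/J_{m-1}\to1$. For $h_\infty>0$ this holds because $J_m$ is eventually constant, and for $h_\infty=0$ it follows from regularity and $\Delta\le1$. Multiplying (11) by $J_m^{r_k}$, with $\bar v=0$, therefore gives

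$$
\limsup_{m\to\infty}J_m^{r_k}E_m\le\frac{\chi}{1-\rho}\sup_{J\ge J^*}J^{r_k+1}2^{-J/Q}.
$$

The right side tends to zero as $J^*$ grows. Since $\delta_m=\Delta/J_m$, we can enlarge $J^*$ so that, for every $k$, the first term of (15) eventually contributes at most $\bar u\|V_k^\top c_k\|_1(M_k\delta_m)^{r_k}$ to the error in $c_k^\top x_k$. Adding (7), with $\gamma_0\le\bar u$, gives for all large $t$

$$
|c_k^\top(\hat x^i_k(t)-x_k(t))|\le4\bar u\|V_k^\top c_k\|_1(M_k\delta_m)^{r_k}.
$$

By (4), $\delta_m\le4KTh(t-2)$. Regularity gives $h(t-2)/h(t)\to1$, which proves (a).

*(b)* Suppose that $h_\infty<\bar\tau/T^*$. For large $s$, let $t'=t_s$, and let $t''$ be the midpoint of $(t_{s+T^*-2},t_{s+T^*-1})$. The window $(t',t'']$ contains $T^*-2$ ticks. Since the gaps are nonincreasing and $T^*\ge2$, its length $\tau$ satisfies

$$
\tfrac14T^*h(t'')\le\big(T^*-\tfrac32\big)h(t'')\le\tau\le T^*h(t_s)\le\bar\tau.
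$$

By (16), $\psi_k(\tau)\ge\underline\alpha_k\bar u\,(T^*h(t''))^{r_k}$. Applying Lemma 4 on infinitely many disjoint windows of this form proves (b).

Both parts hold with $h^*=\min\{\Delta/(2KTJ^*),\ \bar\tau/T^*\}$. ∎

### 7.8 Proof of Theorem 4

The estimate on each frame is determined by earlier bits, so the closed loop is well defined. A uniformly continuous mapping on Euclidean space grows at most linearly, so the input (13) is bounded. Assumption 2 holds because $\mathcal R\neq\emptyset$. Theorem 1 gives $\hat x-x\to0$, and hence $\varepsilon(t)=\|\Gamma(\hat x)-\Gamma(x)\|_2\to0$.

With $S=\|x-x^*\|_2$, strong monotonicity gives, almost everywhere,

$$
\frac12\frac{d}{dt}S^2\le\frac{-\mu S^2+\varepsilon(t)S}{1+\|\hat x\|_2}.
$$

Thus $S$ is bounded, and so is $\hat x$. Fix $S_0>0$. Once $\varepsilon(t)\le\mu S_0/2$ holds permanently, $S^2$ decreases at a rate bounded away from zero whenever $S\ge S_0$. Therefore $S\le S_0$ eventually. Since $S_0$ was arbitrary, $x(t)\to x^*$. ∎
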